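\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\la{\langle}
\def\ra{\rangle}
\def\CO{{\mathcal O}}
\def\CD{{\mathcal D}}
\def\CL{{\mathcal L}}
\def\CV{{\mathcal V}}
\def\CX{{\mathcal X}}
\def\CY{{\mathcal Y}}
\def\CC{{\mathbb C}}
\def\MM{{\mathbb M}}
\def\PP{{\mathbb P}}
\def\QQ{{\mathbb Q}}
\def\RR{{\mathbb R}}
\def\YY{{\mathbb Y}}
\def\bF{{\mathbf F}}
\def\bG{{\mathbf G}}
\def\bW{{\mathbf W}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title[Faster computation of orthogonal polynomials on curves]{Faster computation of orthogonal polynomials on the curves $y^m=\phi(x)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider bivariate orthogonal polynomials (OPs) for a classical weight on the real curve $y^m=\phi(x)$, where $m\ge1$ is fixed and $\deg\phi=d>m$. For $m>2$ we assume that the bilinear form is positive definite, as it is on irreducible curves. Starting from $\CO(d)$ moments and working in exact arithmetic, we compute the Jacobi matrices of the OPs of degrees $0,\ldots,N$, $N\ge d$, in $\CO(Nd^3)$ operations. A randomised algorithm, whose output is always correct, computes their banded connection matrix to an orthonormal reference basis in $\CO(Nd^3\log^2d)$ expected operations. The earlier bounds were $\CO(Nd^4)$ for $m=1,2$ and cubic in $N$ for $m>2$. We exhibit curves and weights with $\Omega(Nd^3)$ nonzero connection coefficients, so the second bound is optimal in the worst case up to the logarithmic factor.
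\end{abstract}
\maketitle

\section{Introduction}

Explicit bases of orthogonal polynomials (OPs) are known on quadratic curves~\cite{OX} and on cubic curves~\cite{FOXcubic}. For the curves $y^m=\phi(x)$ with $m=1,2$ and $\phi$ of any degree $d$, Fasondini, Olver and Xu~\cite{FOX} replaced explicit formulae by an algorithm. They expanded the OPs in an orthonormal ``$P$-basis'' built from univariate OPs and proved that the connection matrix is banded. With the Lanczos algorithm they obtained this matrix and the Jacobi matrices up to degree $N$ in $\CO(Nd^4)$ operations. This exceeds the size of the band by a factor $d$. For $m>2$ their $P$-polynomials are no longer orthogonal, and the method they indicate is a dense Cholesky factorisation, which costs $\CO(N^3d^3)$ operations.

In one variable, a similar gap between cost and output size for measure modifications~\cite{GOS} was closed by Gumerov, Rigg and Slevinsky~\cite{GRS}. Related work in several variables includes a Stieltjes algorithm for general measures~\cite{LN}, a spectral method on domains bounded by algebraic curves~\cite{YFO}, and determinantal formulae for rational modifications on algebraic supports~\cite{Manas}. We know of no improvement of the operation counts in~\cite{FOX}.

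In this paper we remove the extra factor $d$, up to logarithms, together with the restriction $m\le2$. Let $m\ge1$ be fixed, let $N\ge d>m$ and let the weight be classical. Assume that the bilinear form is positive definite, which is automatic for $m\le2$, and that $\CO(d)$ initial moments are given. Theorem~\ref{thm:main} shows that
\begin{enumerate}
\item[(i)] the Jacobi matrices can be computed deterministically in $\CO(Nd^3)$ operations;
\item[(ii)] the connection coefficients can be computed in $\CO(Nd^3\log^2d)$ expected operations, or deterministically in $\CO(Nd^{3.26})$ operations;
\item[(iii)] for certain curves and weights, $\Omega(Nd^3)$ of these coefficients are nonzero.
\end{enumerate}
For $m=1,2$ these are the quantities computed in~\cite{FOX}. For $m>2$ the connection coefficients refer to an orthonormal $P$-basis defined in section~\ref{sec:setup}, which differs from the non-orthogonal family suggested in~\cite{FOX} and restores bandedness. All counts are in exact arithmetic, and we make no claim about numerical stability.

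There are three steps. The Pearson equation of the weight gives the recurrence of the $P$-basis at a cost linear in $N$ (section~\ref{sec:mult}). The Jacobi matrices are then recovered from the moments of a single OP, which is replaced after every $\CO(d)$ degrees (section~\ref{sec:jac}). Finally we show that, up to a common denominator, the OPs of $s$ consecutive degrees are combinations of only $\CO(d/s)$ polynomials, with coefficients of degree $\CO(s)$ in $x$ and $y$. Doubling $s$ repeatedly leads to a bounded number of generators, and only these are expanded by a slow method (section~\ref{sec:conn}).

\section{Bivariate OPs on $y^m=\phi$}\label{sec:setup}

Throughout, $m\ge1$ is fixed and implied constants depend only on $m$. An \emph{operation} is an arithmetic operation, a comparison or a square root of real numbers, or the choice of a random integer. Polynomials of degree $L$ can be multiplied and divided in $\CO(L\log L)$ operations by the FFT~\cite{GG}.

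Let $\phi=c_dx^d+\cdots+c_0$ be real with $c_d\neq0$, and let $w$ be a Jacobi, Laguerre or Hermite weight. If $m$ is even, we require $\phi>0$ on the open interval that carries $w$. On $\Pi=\RR[x,y]/\la y^m-\phi\ra$ we use the form of~\cite{FOX},
\begin{equation}\label{eq:ip}
\la f,g\ra=\CL(fg),\qquad \CL(f)=\int\sum_{y\in\RR:\ y^m=\phi(x)}f(x,y)\,w(x)\,\mathrm{d}x .
\end{equation}
We assume that it is positive definite on $\Pi$. This always holds for $m\le2$, and by B\'ezout's theorem it holds whenever $y^m-\phi$ is irreducible over $\RR$. For row vectors of polynomials (quasimatrices) we write $\la\bF,\bG\ra=\CL(\bF^\top\bG)$.

The input of our algorithms consists of the coefficients of $\phi$, the parameters of $w$ and the moments
\begin{equation}\label{eq:input}
\CL(x^iy^j),\qquad 0\le i\le d,\quad 0\le j<m .
\end{equation}
For $m\le2$ each of these is zero or $m$ times a moment of $w$.

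\subsection{The $P$-basis}\label{sec:P}

Define the \emph{order} of a monomial by $\ord(x^iy^j)=mi+dj$. For $0\ne f\in\Pi$, let $\ord f$ be the least $e$ such that $f$ is a combination of monomials of order at most $e$. The associated graded ring is
\[
\Gamma=\bigoplus_e\Gamma_e=\RR[x,y]/\la y^m-c_dx^d\ra,
\]
and $\bar f\in\Gamma_{\ord f}$ denotes the leading form of $f$. Each of the sets $\{x^iy^j:j<m\}$ and $\{x^iy^j:i<d\}$ is a basis of $\Pi$ and of $\Gamma$. Rewriting a monomial in either basis produces no terms of higher order.

\begin{prop}\label{prop:regular}
Suppose that $\bar f$ is a nonzero multiple of a monomial. Then $f$ is not a zero divisor in $\Pi$, and multiplication by $\bar f$ maps $\Gamma_e$ bijectively onto $\Gamma_{e+\ord f}$ for every $e\ge md$.
\end{prop}
\begin{proof}
Since $x$ and $y$ are coprime to $y^m-c_dx^d$, multiplication by $\bar f$ is injective on $\Gamma$. Hence $fg\neq0$ for $g\ne0$. For $e\ge md$, the dimension of $\Gamma_e$ is the number of $j\in\{0,\ldots,m-1\}$ with $dj\equiv e \pmod m$. This number depends only on $e$ modulo $\gcd(m,d)$, and $\gcd(m,d)$ divides $\ord f$.
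\end{proof}

Let $\MM_k$ be the row of monomials $x^iy^j$, $j<m$, whose order lies in $[mk,mk+m)$, sorted by order and then by $j$. It has at most $m$ entries. For $k\ge d$ it has exactly $m$, and $x\MM_k=\MM_{k+1}$. The \emph{$P$-basis} $\mathbf P=(\PP_0\,|\,\PP_1\,|\cdots)$ is the result of the Gram--Schmidt process applied to $(\MM_0\,|\,\MM_1\,|\cdots)$. For $m=1$ it consists of the univariate orthonormal OPs $p_i(w)$. For $m=2$ it consists of the $p_i(w)/\sqrt2$ and $yp_i(\phi w)/\sqrt2$. In both cases it is the basis of~\cite{FOX}, up to the ordering.

Define the symmetric multiplication matrices by $x\mathbf P=\mathbf P\CX$ and $y\mathbf P=\mathbf P\CY$. Multiplication by $x$ and $y$ raises orders by $m$ and $d$, respectively. Hence $\la\PP_l,y\PP_k\ra=0$ for $|k-l|>d$, and
\begin{equation}\label{eq:Prec}
x\PP_k=\PP_{k-1}\beta_{k-1}^\top+\PP_k\alpha_k+\PP_{k+1}\beta_k .
\end{equation}
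The mixed moments $S_{k,i}=\la\PP_k,\MM_i\ra$ vanish for $i<k$, and $S_{k,k}$ is upper triangular with positive diagonal. For $k\ge d$ we have
\begin{equation}\label{eq:beta}
S_{k+1,k+1}=\beta_kS_{k,k},
\end{equation}
so $\beta_k$ is then also upper triangular with positive diagonal.

\subsection{Connection coefficients}

From now on $d>m$, unless stated otherwise. The image $\Pi_n$ in $\Pi$ of the polynomials of total degree at most $n$ has the basis $\{x^iy^j:i<d,\ i+j\le n\}$. The \emph{degree} of $f\in\Pi$ is the least $n$ with $f\in\Pi_n$. Let $\CV_n=\Pi_n\ominus\Pi_{n-1}$, so that $\dim\CV_n=\min\{n+1,d\}$. We write $\pi_n$ for the orthogonal projection onto $\CV_n$, and $\CV_I=\bigoplus_{n\in I}\CV_n$.

Sort the monomials $x^iy^j$, $i<d$, by total degree and then by $j$. The Gram--Schmidt process gives the OPs $\mathbf Y=(\YY_0\,|\,\YY_1\,|\cdots)$, where $\YY_n$ is an orthonormal basis of $\CV_n$. For $m=1,2$ this is the basis constructed in~\cite[sect.~5]{FOX}. It satisfies
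\begin{equation}\label{eq:Yrec}
x\YY_n=\YY_{n-1}B_{n-1,x}^\top+\YY_nA_{n,x}+\YY_{n+1}B_{n,x},
\end{equation}
and likewise for $y$. These blocks make up the two Jacobi matrices. The connection matrix $C=(\CC_0\,|\,\CC_1\,|\cdots)$ is defined by $\YY_n=\mathbf P\CC_n$. We call the coefficients of a polynomial in the two bases its \emph{$P$-coordinates} and \emph{$Y$-coordinates}.

\subsection{Structure of the connection matrix}

The argument for bandedness in~\cite{FOX} carries over to every $m$ when it is phrased in terms of orders.

\begin{prop}\label{prop:band}
If an entry $P$ of $\mathbf P$ is not orthogonal to $\CV_n$, then
\[
dn-(d-1)(d-m)\le\ord P\le dn .
\]
In particular, both bandwidths of $C$ are $\CO(d^2)$.
\end{prop}
\begin{proof}
Elements of $\Pi_n$ have order at most $dn$, and $P$ is orthogonal to all polynomials of order less than $\ord P$. This gives the upper bound. Next, $P$ is a combination of monomials $x^iy^j$ with $i<d$ and
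\[
d(i+j)=\ord(x^iy^j)+(d-m)i\le\ord P+(d-1)(d-m).
\]
If the lower bound fails, then $P\in\Pi_{n-1}$, so $P\perp\CV_n$. Finally, $P$ has position $\ord P+\CO(d)$ in $\mathbf P$, and the entries of $\YY_n$ have positions $dn+\CO(d^2)$ in $\mathbf Y$.
\end{proof}

Thus a polynomial in $\CV_I$, with $I$ an interval of length $\CO(d)$, has $\CO(d^2)$ coordinates in either basis. It can be multiplied by $x$ or $y$ in $\CO(d^3)$ operations in either basis, once the relevant matrix blocks are known.

The next result shows that a fixed proportion of the band can be filled.

\begin{prop}\label{prop:lower}
Let $w$ be a Jacobi or Laguerre weight, let $x_0$ be the left endpoint of its interval and let $\phi=(x-x_0)^d$. Suppose that $m\le2$ or $\gcd(m,d)=1$. If $m<a<d$, then the OP produced from the monomial $x^ay^b$ has at least $(a-m)^2/4$ nonzero $P$-coordinates. Hence $\CC_0,\ldots,\CC_N$ have $\Omega(Nd^3)$ nonzero entries for $N\ge d$.
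\end{prop}
\begin{proof}
A translation of $x$ affects neither Gram--Schmidt process, so let $x_0=0$. The form is positive definite, because $y^m-x^d$ is irreducible when $\gcd(m,d)=1$. If $m$ is even, monomials whose exponents of $y$ differ in parity are orthogonal. Both processes then split in two, and we keep only the part that contains $x^ay^b$.

The remaining monomials $x^iy^j$ with $j<m$ have distinct orders. List them by increasing order as $u_1,u_2,\ldots$, and let $P_1,P_2,\ldots$ be the corresponding $P$-polynomials. Since $y^m=x^d$, every monomial of the part we kept equals some $u_e$. Up to a positive constant,
\[
\la u_e,u_{e'}\ra=\int x^{(\ord u_e)/m}\,x^{(\ord u_{e'})/m}\,w\,\mathrm{d}x,
\]
with $w$ carried by a subinterval of $(0,\infty)$. By Andr\'eief's identity and the positivity of generalised Vandermonde determinants, all minors of this Gram matrix are positive. Cryer's theorem~\cite{Cryer} then gives the following property of its lower triangular Cholesky factor $L=(\la u_e,P_j\ra)$: the minor with rows $e_1<\cdots<e_k$ and columns $j_1<\cdots<j_k$ is positive whenever $e_t\ge j_t$ for all $t$.

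Write the OP as $Y=\sum_{t=1}^p\gamma_tP_{j_t}$, with $j_1<\cdots<j_p$ and all $\gamma_t\ne0$. Let $x^ay^b=u_{e_0}$. Since $\la Y,u_{e_0}\ra\neq0$, we have $j_1\le e_0$. The monomials
\[
x^iy^{b+m+2t},\qquad i,t\ge0,\quad i+2t\le a-m-1,
\]
are distinct in $\Pi$, and their number $p'$ is at least $(a-m)^2/4$. They are orthogonal to $Y$, since their degree is less than $a+b$. Their order is at least $db+dm>\ord u_{e_0}$. So they are $u_{e_1},\ldots,u_{e_{p'}}$ with $e_0<e_1<\cdots<e_{p'}$.

Suppose that $p\le p'$. Let $k\in\{1,\ldots,p\}$ be maximal such that $e_t\ge j_t$ for all $t\le k$. Either $k=p$ or $e_k<e_{k+1}<j_{k+1}$. In both cases the equations $\la u_{e_t},Y\ra=0$, $t\le k$, involve only $\gamma_1,\ldots,\gamma_k$, and their determinant is positive. This forces $\gamma_1=0$, a contradiction. Hence $p>p'$. The last assertion follows by summing over $a$ and $b$; for bounded $d$ it suffices that no column of $C$ vanishes.
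\end{proof}

\section{Multiplication matrices for the $P$-basis}\label{sec:mult}

For $m\le2$, the matrices $\CX$ and $\CY$ are described in~\cite{FOX} through univariate OPs. For general $m$ we use a block form of the Chebyshev algorithm~\cite{Gautschi}. That algorithm uses up mixed moments as it proceeds, and we replenish them with the Pearson equation, in the spirit of the Laguerre--Freud equations~\cite{Magnus}.

We have $(\sigma w)'=\tau w$, where $\sigma$ is $1-x^2$, $x$ or $1$, and $\tau$ is linear with leading coefficient $\tau_1<0$. Let $\sigma_2\le0$ be the coefficient of $x^2$ in $\sigma$. The rules $\CD x=\sigma\phi$ and $\CD y=\sigma\phi'y/m$ define a derivation of $\Pi$. Put $\psi=\tau\phi+\sigma\phi'$. For $h\in\Pi$, the function $\sigma w\phi h$ is continuously differentiable in $x$ on each real branch of the curve, with derivative $(\CD h+\psi h)w$, and it tends to zero at both ends. Therefore
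\begin{equation}\label{eq:pearson}
\CL(\CD h+\psi h)=0 .
\end{equation}
Taking $h=f^2g$ gives
\begin{equation}\label{eq:Ef}
\la f,E_f(g)\ra=0,\qquad E_f(g)=f\,\CD g+2g\,\CD f+\psi fg .
\end{equation}
If $h$ has order $e$, then $\CD h$ has order at most $e+m(d+1)$, and its part of that order is $c_d\sigma_2(e/m)x^{d+1}\bar h$. Thus $E_f(g)$ has order at most $\ord f+\ord g+m(d+1)$, and its part of that order is
\begin{equation}\label{eq:kappa}
\kappa\,x^{d+1}\bar f\bar g,\qquad \kappa=c_d\Big[\tau_1+\sigma_2\Big(d+\frac{2\ord f+\ord g}{m}\Big)\Big]\ne0 .
\end{equation}

\begin{prop}\label{prop:mult}
For any $d\ge1$ and $K\ge d$, the blocks of $\CX$ and $\CY$ with indices at most $K$ can be computed in $\CO(Kd^2)$ operations.
\end{prop}
\begin{proof}
Expand $\PP_l$ in the rows $\MM_i$. Call the part with $i\ge l-10d$ its \emph{head} and the rest its \emph{tail}. For $k\ge d+1$, \emph{state $k$} consists of $\beta_{k-1}$, the heads of $\PP_{k-1}$ and $\PP_k$, and the $S_{k-1,i}$ and $S_{k,i}$ with $i\le k+8d$.

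For $j<m$, $(\CD+\psi)(x^iy^j)$ is $y^j$ times a polynomial in $x$ of degree exactly $i+d+1$. So (\ref{eq:pearson}) extends (\ref{eq:input}) to all the moments needed for the Gram matrix of $(\MM_0\,|\cdots|\,\MM_{9d+1})$. Its Cholesky factorisation gives state $d+1$, together with the monomial expansions of $\PP_0,\ldots,\PP_{d+1}$, their mixed moments, and $\alpha_k,\beta_k$ for $k\le d$. This costs $\CO(d^3)$ operations. We now pass from state $k$ to state $k'=k+d$ at the same cost.

By (\ref{eq:Prec}), for $i\ge l\ge k$,
\begin{equation}\label{eq:cheb}
S_{l,i+1}=\beta_{l-1}S_{l-1,i}+\alpha_lS_{l,i}+\beta_l^\top S_{l+1,i}.
\end{equation}
The case $i=l$ determines $\alpha_l$. The case $i=l+1$, with (\ref{eq:beta}), determines $\beta_l^\top\beta_l$ and hence its Cholesky factor $\beta_l$. Then (\ref{eq:cheb}) gives the $S_{l+1,i}$, with the upper limit of $i$ lowered by one, and (\ref{eq:Prec}) gives the head of $\PP_{l+1}$. After $d+1$ such steps, costing $\CO(d)$ each, we know the heads of $\PP_l$ for $l\le k'+1$ and their mixed moments for $i<k'+6d$.

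It remains to extend $S_{k'-1,i}$ and $S_{k',i}$ to $i\le k'+8d$. Let $f_0$ be the first entry of $\PP_{k'+1}$. Let $f$ be either $f_0$ or $f_0+P$, where $P$ is an entry of $\PP_{k'-1}$ or $\PP_{k'}$. Then $\bar f=\bar f_0$ is a multiple of a monomial, and $m(k'+1)\le\ord f<m(k'+2)$. We determine $\la f,\cdot\ra$ on the basis monomials of order $e$, successively for
\[
m(k'+6d)\le e<m(k'+8d+1).
\]
Put $e'=e-\ord f-m(d+1)$, so that $e'>m(5d-3)\ge md$. Apply (\ref{eq:Ef}) to the monomials $g=x^iy^j$, $j<m$, of order $e'$. By (\ref{eq:kappa}) and Proposition~\ref{prop:regular}, the leading forms of the $E_f(g)$ are a basis of $\Gamma_e$. We therefore get a nonsingular system, of size at most $m$, for the unknown values in terms of values at lower orders.

Only heads are needed to form this system. Indeed, $E_f(g)$ is linear in $f$, and the tails contribute terms of order less than $e-10md<m(k'-1)$, which are orthogonal to $f$. Each of the $\CO(d)$ systems is thus formed and solved in $\CO(d^2)$ operations. Subtracting the values for $f_0$ from those for $f_0+P$ completes state $k'$.

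Finally, let $l\le l'\le l+d$. The product of $y$ and the tail of $\PP_l$ is orthogonal to $\PP_{l'}$. The product of $y$ and the head is a combination of $\CO(d)$ rows $\MM_i$ with $i\le l+d$, for which $S_{l',i}$ is known. So all blocks $\la\PP_{l'},y\PP_l\ra$ with a given $l$ cost $\CO(d^2)$ operations.
\end{proof}

\section{The Jacobi matrices}\label{sec:jac}

\subsection{Recursive formulae from the moments of one OP}

For $0\le a\le n$, let $Q_{n,a}=\pi_n(x^ay^{n-a})$. Those with $a<d$ form a basis of $\CV_n$, and $Q_{n,a}=0$ for $a\ge d$ because $x^d\in\Pi_{d-1}$. We have
\begin{equation}\label{eq:Qrec}
xQ_{n,a}=Q_{n+1,a+1}+R^x_{n,a},\qquad yQ_{n,a}=Q_{n+1,a}+R^y_{n,a},
\end{equation}
with $R^x_{n,a},R^y_{n,a}\in\CV_{n-1}\oplus\CV_n$. The \emph{recurrence data} of degree $n$ are the symmetric arrays
\begin{gather*}
H_n(a,b)=\la Q_{n,a},Q_{n,b}\ra,\\
H^x_n(a,b)=\la xQ_{n,a},Q_{n,b}\ra,\qquad H^y_n(a,b)=\la yQ_{n,a},Q_{n,b}\ra .
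\end{gather*}
By (\ref{eq:Qrec}),
\begin{equation}\label{eq:offdiag}
\la xQ_{n-1,a},Q_{n,b}\ra=H_n(a+1,b),\qquad\la yQ_{n-1,a},Q_{n,b}\ra=H_n(a,b).
\end{equation}
Hence the data of degrees $n-1$ and $n$ give the expansions of all $R^x_{n,a}$ and $R^y_{n,a}$ in the $Q$'s in $\CO(d^3)$ operations.

Let $\QQ_n$ list the nonzero $Q_{n,a}$ by decreasing $a$. Then $\QQ_n=\YY_nU_n$, where $U_n$ is the upper triangular Cholesky factor of $\la\QQ_n,\QQ_n\ra$. So the recurrence data yield the blocks in (\ref{eq:Yrec}) in $\CO(d^3)$ operations per degree.

The commutativity of the Jacobi matrices~\cite{DX} leaves only $\CO(d)$ free parameters in each new array. The next proposition finds them by a Chebyshev-type recursion.

\begin{prop}\label{prop:local}
Let $n_0\ge0$, $h=3md$ and $f=Q_{n_0,0}$. Suppose that the moments $\mu_{i,j}=\la x^if,y^jf\ra$, $i+j\le2h+1$, are known. If $n_0>0$, suppose also that the recurrence data are known up to degree $n_0+d$. Then they can be computed up to degree $n_0+h$ in $\CO(d^4)$ operations.
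\end{prop}
\begin{proof}
For $0\le i,j\le2h+1$ put
\[
u(i,l,a)=\la x^if,Q_{l,a}\ra,\qquad v(j,l,a)=\la y^jf,Q_{l,a}\ra .
\]
These vanish unless $|l-n_0|\le i$ and $|l-n_0|\le j$, respectively. We assign to them the \emph{levels} $n_0+i+l$ and $n_0+j+l$. We assign level $2l$ to $H_l$, and level $2l+1$ to $H_l^x$ and $H_l^y$. A nonzero $u$ or $v$ of level $k$ has $k\ge2n_0$ and $l\le k/2$.

We treat the levels $k=2n_0,\ldots,2n_0+2h+1$ in turn. Fix $k$ and let $n=\lfloor k/2\rfloor$. Put $\widehat H=H_n$ if $k$ is even and $\widehat H=H_n^y$ if $k$ is odd. Write $s\sim t$ when $s-t$ is given by an explicit formula in quantities of level less than $k$. There are four relations.

First, $\pi_{n_0+i}(x^if)=Q_{n_0+i,i}$, so
\begin{equation}\label{eq:r1}
\mu_{i,j}\sim v(j,n_0+i,i)\qquad(i\le j,\quad 2n_0+i+j=k).
\end{equation}
The difference is $\sum_{l<n_0+i}\la\pi_l(x^if),\pi_l(y^jf)\ra$. Second, (\ref{eq:Qrec}) gives
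\begin{equation}\label{eq:vrec}
v(j+1,l,a)=v(j,l+1,a)+\la y^jf,R^y_{l,a}\ra ,
\end{equation}
and since $2l+1<k$ for $l<n$,
\begin{equation}\label{eq:r2}
v(j+1,l,a)\sim v(j,l+1,a)\qquad(a\le l<n,\quad n_0+j+l+1=k).
\end{equation}
Third, $y^{n-n_0}f-Q_{n,0}\in\Pi_{n-1}$, so
\begin{equation}\label{eq:r3}
v(k-n_0-n,n,a)\sim\widehat H(0,a).
\end{equation}
Here the difference is zero for even $k$. For odd $k$ it is $\la y\,\pi_{n-1}(y^{n-n_0}f),Q_{n,a}\ra$, which is evaluated by (\ref{eq:offdiag}). Fourth, apply (\ref{eq:Qrec}) and (\ref{eq:offdiag}) to the identity $\la xg,yg'\ra=\la yg,xg'\ra$ with $g=Q_{n-1,a}$. Taking $g'=Q_{n-1,b}$ for even $k$, and $g'=Q_{n,b}$ for odd $k$, we find
\begin{align}
H_n(a+1,b)&\sim H_n(a,b+1)&&(k\text{ even},\quad a,b<n),\label{eq:r4}\\
H^y_n(a+1,b)&\sim H^x_n(a,b)&&(k\text{ odd},\quad a<n,\ b\le n).\label{eq:r5}
\end{align}
Since $H^x_n$ and $H_n^y$ are symmetric, $\widehat H(a+1,b)\sim\widehat H(a,b+1)$ holds for $a,b<n$ and both parities. It therefore suffices to find one entry on each antidiagonal of $\widehat H$.

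\emph{Case 1: $n<n_0+d$ and $n_0>0$.} The arrays are given. The $v$'s of level $k$ follow from (\ref{eq:vrec}) by increasing $j$, starting from $v(0,l,a)=\delta_{l,n_0}H_{n_0}(0,a)$. The $u$'s follow in the same way.

\emph{Case 2: $n<d$ and $n_0=0$.} For each $a\le n$, relation (\ref{eq:r1}) with $i=a$, followed by (\ref{eq:r2}), gives all $v(\cdot,\cdot,a)$ of level $k$. Then (\ref{eq:r3}) gives row $0$ of $\widehat H$. Now exchange the roles of $x$ and $y$, which replaces $Q_{l,a}$ by $Q_{l,l-a}$. The same argument gives all $u$'s of level $k$, and column $n$ of $H_n$ (for even $k$) or of $H_n^x$ (for odd $k$). For odd $k$, (\ref{eq:r5}) then completes column $n$ of $H_n^y$. Every antidiagonal meets row $0$ or column $n$, so $\widehat H$ is determined. For odd $k$, the rest of $H_n^x$ follows from (\ref{eq:r5}).

\emph{Case 3: $n\ge n_0+d$.} For each $a<d$, use (\ref{eq:r1}) with $i=a$. This involves only $u$'s of level less than $2(n_0+d)$, which were found in Case 1 or 2. Running (\ref{eq:r2}) upwards and downwards from $l=n_0+a$ gives all $v$'s of level $k$. Then (\ref{eq:r3}) gives row $0$ of $\widehat H$. Row $d$ is zero. Every antidiagonal of the square $0\le a,b\le d$ meets one of these two rows, so $\widehat H$ is determined. For odd $k$, (\ref{eq:r5}) gives $H_n^x$.

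To count operations, we store the inverses of the matrices $\la\QQ_l,\QQ_l\ra$. Whenever a vector $u(i,l,\cdot)$ or $v(j,l,\cdot)$ is found, we convert it into the coefficients of $\pi_l(x^if)$ or $\pi_l(y^jf)$ in $\CO(d^2)$ operations. A level requires $\CO(d)$ such conversions, $\CO(d)$ uses of (\ref{eq:r1}) at cost $\CO(d^2)$ each, and $\CO(d^2)$ uses of (\ref{eq:vrec}) at cost $\CO(d)$ each. The differences in (\ref{eq:r3})--(\ref{eq:r5}) take $\CO(1)$ products of matrices of size $\CO(d)$. So each of the $\CO(d)$ levels costs $\CO(d^3)$.
\end{proof}

\subsection{Passing between the two bases}\label{sec:pass}

To repeat Proposition~\ref{prop:local} we need the moments of a new OP, and we obtain them from its $P$-coordinates. Put
\[
N_q=qmd,\qquad k_q=qd^2,\qquad I_q=\{N_q,\ldots,N_{q+1}\}\qquad(q\ge0),
\]
and define the rows
\[
\bW_0=(1\ \ y\ \cdots\ y^{m-1}),\qquad\bW_q=(\PP_{k_q-1}\,|\,\PP_{k_q})\quad(q\ge1).
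\]
Since $\beta_k$ is invertible for $k\ge d$, the recurrence (\ref{eq:Prec}) can be run in both directions. It gives polynomial matrices $T_{q,k}$ with
\begin{equation}\label{eq:T}
\PP_k=\bW_qT_{q,k}(x),\qquad\deg T_{q,k}\le|k-k_q|,
\end{equation}
for $q\ge1$ and $k\ge d$. For $q=0$, (\ref{eq:T}) holds for all $k\ge0$; here we start the recurrence from the expansions of $\PP_0,\ldots,\PP_{d+1}$ found in Proposition~\ref{prop:mult}.

By Proposition~\ref{prop:band}, an element of $\CV_{I_q}$ involves only the blocks $\PP_k$ with
\begin{equation}\label{eq:range}
k_q-(d-1)^2\le k\le k_{q+1}.
\end{equation}
For $q\ge1$ all these $k$ are at least $d$.

\begin{prop}\label{prop:pass}
Suppose that $\CX$ is known up to block $k_{q+1}$, that the recurrence data are known up to degree $N_{q+3}$, and that the $Y$-coordinates of $\bW_q$ are known. Then each of the following can be computed in $\CO(d^4)$ operations:
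\begin{enumerate}
\item[(a)] the $Y$-coordinates of $\bW_{q+1}$;
\item[(b)] the $P$-coordinates of one $g\in\CV_{I_q}$, given its $Y$-coordinates.
\end{enumerate}
\end{prop}
\begin{proof}
For $k$ in (\ref{eq:range}), the entries of $T_{q,k}$ have order at most $md^2$. As elements of $\Pi$ they can therefore be written as
\[
T_{q,k}=\sum_{i<d,\ j\le md}t_{k,i,j}\,x^iy^j
\]
with constant matrices $t_{k,i,j}$. In this representation multiplication by $x$ costs $\CO(d^2)$, since only the $\CO(d)$ terms $x^dy^j$ have to be rewritten. So (\ref{eq:Prec}) produces all the $t_{k,i,j}$ in $\CO(d^4)$ operations.

By Proposition~\ref{prop:band} (or directly if $q=0$), the $Y$-coordinates of $\bW_q$ involve only degrees within $d$ of $N_q$. Every polynomial below therefore involves $\CO(d)$ consecutive degrees, none above $N_{q+3}$. Compute the $Y$-coordinates of $x^i\bW_q$ for $i<d$. For (a), evaluate
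\[
\PP_k=\sum_jy^j\sum_i(x^i\bW_q)\,t_{k,i,j},\qquad k=k_{q+1}-1,\ k_{q+1},
\]
by Horner's rule in $y$. For (b), compute $y^jg$ for $j\le md$ and use
\[
\la\PP_k,g\ra=\sum_{i,j}t_{k,i,j}^\top\la x^i\bW_q,y^jg\ra .
\]
Each task takes $\CO(d)$ multiplications by $x$ or $y$, and $\CO(d^2)$ sums or inner products of vectors of length $\CO(d^2)$.
\end{proof}

\begin{prop}\label{prop:jac}
For $q\ge0$, the recurrence data up to degree $N_{q+3}$ and the $Y$-coordinates of $\bW_0,\ldots,\bW_q$ can be computed in $\CO((q+1)d^4)$ operations.
\end{prop}
\begin{proof}
We need $\CX$ and $\CY$ up to block $\CO((q+1)d^2)$, and Proposition~\ref{prop:mult} supplies them within the stated bound. Given the $P$-coordinates of an OP $f$, its moments $\mu_{i,j}$ with $i,j=\CO(d)$ cost $\CO(d^4)$: we form the $x^if$ and $y^jf$ in the $P$-basis and take inner products.

For $q=0$, apply Proposition~\ref{prop:local} to $f=1$. This gives the data up to degree $N_3$, and the recurrence for $y$ gives the $Y$-coordinates of $\bW_0$.

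To pass from $q$ to $q+1$, let $f=Q_{N_{q+1},0}$. Its $Y$-coordinates form the last column of $U_{N_{q+1}}$. Proposition~\ref{prop:pass} gives the $Y$-coordinates of $\bW_{q+1}$ and the $P$-coordinates of $f$, and hence the moments of $f$. Since $N_{q+3}\ge N_{q+1}+d$, Proposition~\ref{prop:local} applies with $n_0=N_{q+1}$ and extends the data to degree $N_{q+4}$. The whole step costs $\CO(d^4)$.
\end{proof}

\section{The connection matrix}\label{sec:conn}

Proposition~\ref{prop:pass}(b) is affordable only for a bounded number of polynomials in each $\CV_{I_q}$. We now express all OPs in that space through so few.

\subsection{Reducing the number of generators}

Let $\Lambda_s\subset\RR[x,y]$ be the space of polynomials of degree less than $s$ in each variable, so that $\dim\Lambda_s=s^2$. Let $r_s=\lceil5d/s\rceil$. The next proof uses the perturbation argument for a map of maximal rank, which goes back to Flanders~\cite{Flanders}. See~\cite{Nenashev} for a related use of generic generators, and~\cite{KV} for the use of random block projections to shorten recurrences.

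\begin{prop}\label{prop:compress}
Let $2\le s\le d$, let $I$ be an interval of $s$ degrees, and let $\bF$ be a row of $\CO(d/s)$ elements of $\CV_I$, given by their $Y$-coordinates. Suppose that the Jacobi matrices are known for the degrees within $2s$ of $I$. In $\CO(sd^3\log s)$ expected operations one can find the $Y$-coordinates of a row $\bG$ of $r_s$ real linear combinations of the entries of $\bF$, a nonzero $\rho\in\Lambda_s$, and a matrix $\Theta$ with entries in $\Lambda_s$, such that
\begin{equation}\label{eq:compress}
\rho\,\bF=\bG\,\Theta\quad\text{in }\Pi .
\end{equation}
\end{prop}
\begin{proof}
Let $\bF=(F_1\ \cdots\ F_p)$. For $Z\in\RR^{p\times r_s}$ define
\[
\Phi_Z:\Lambda_s^{r_s}\to\Pi,\qquad\Phi_Z(\mathbf a)=\bF Z\mathbf a ,
\]
which depends linearly on $Z$. Elements of $\Lambda_s$ have total degree at most $2s-2$. By the three-term recurrences, the ranges of all $\Phi_Z$ lie in one sum of at most $5s-4$ spaces $\CV_n$. This sum has dimension less than $5sd\le r_ss^2$. Hence every $\Phi_Z$ has a nonzero kernel.

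Suppose that $\Phi_Z$ has the largest possible rank $\ell$, and let $\mathbf a\ne0$ lie in its kernel. We claim that $\Phi_{Z'}(\mathbf a)$ lies in the range of $\Phi_Z$ for every $Z'$. Choose $\mathbf a_1,\ldots,\mathbf a_\ell$ whose images form a basis of that range. If the claim failed, then for small $\epsilon\ne0$ the $\ell+1$ vectors
\[
\Phi_{Z+\epsilon Z'}(\mathbf a_1),\ \ldots,\ \Phi_{Z+\epsilon Z'}(\mathbf a_\ell),\qquad\epsilon^{-1}\Phi_{Z+\epsilon Z'}(\mathbf a)=\Phi_{Z'}(\mathbf a)
\]
would be independent, which contradicts maximality. Now let $\rho$ be a nonzero entry of $\mathbf a$, say the $t$th, and let $Z'$ be the matrix unit with its $1$ in position $(i,t)$. Then $\Phi_{Z'}(\mathbf a)=\rho F_i$. So every $\rho F_i$ lies in the range of $\Phi_Z$, and (\ref{eq:compress}) is solvable with $\bG=\bF Z$.

The algorithm draws the entries of $Z$ independently and uniformly from the set $\{1,\ldots,10d^2\}$. It finds a nonzero $\mathbf a\in\ker\Phi_Z$, takes a nonzero entry $\rho$, and tries to solve (\ref{eq:compress}) for $\Theta$. If there is no solution, it starts again. Some minor of order $\ell<5d^2$ of $\Phi_Z$ is a nonzero polynomial of degree $\ell$ in $Z$. By the Schwartz--Zippel lemma~\cite{GG}, each trial succeeds with probability at least $1/2$.

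It remains to bound the cost of a trial. We first compute the $p\times p$ matrices
\[
M_{i,j}=\la x^i\bF,y^j\bF\ra,\qquad0\le i,j\le2s-2 .
\]
The rows $x^i\bF$ and $y^j\bF$ contain $\CO(ps)=\CO(d)$ polynomials in all. Each has $\CO(sd)$ $Y$-coordinates and is obtained from its predecessor in $\CO(sd^2)$ operations. So these polynomials and their inner products cost $\CO(sd^3)$.

Both $\Phi_Z(\mathbf a)$ and $\rho F_i$ lie in the span of the entries of $x^iy^j\bF$, $i,j<s$. By positive definiteness, an element of this span vanishes exactly when it is orthogonal to all those entries. For $\mathbf a=\sum\mathbf a_{i',j'}x^{i'}y^{j'}$ and $\rho=\sum\rho_{i',j'}x^{i'}y^{j'}$ we have
\begin{align*}
\la x^iy^j\bF,\Phi_Z(\mathbf a)\ra&=\sum_{i',j'<s}M_{i+i',j+j'}Z\mathbf a_{i',j'},\\
\la x^iy^j\bF,\rho\bF\ra&=\sum_{i',j'<s}\rho_{i',j'}M_{i+i',j+j'} .
\end{align*}
The matrix of the first expression is block Hankel in $(j,j')$, with blocks of dimensions $\CO(d)$. Its $2s-1$ distinct blocks, the $p$ right-hand sides given by the second expression, and $\bF Z$ are formed in $\CO(d^3+s^2d^2)=\CO(sd^3)$ operations. Proposition~\ref{prop:hankel} finds $\mathbf a$, and then finds $\Theta$ or shows that it does not exist, in $\CO(sd^3\log s)$ operations.
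\end{proof}

The matrix $\Theta$ has $\CO(d^2/s^2)$ entries with $s^2$ coefficients each. Its size is thus $\CO(d^2)$ for every $s$, which is the source of the saving below.

\subsection{Expansion of the OPs in the $P$-basis}

\begin{prop}\label{prop:conn}
Suppose that $\CX$ and $\CY$ are known up to block $k_q+\CO(d^2)$, that the recurrence data are known up to degree $N_q+\CO(d)$, both with sufficiently large constants, and that the $Y$-coordinates of $\bW_q$ are known. Then the blocks $\CC_n$, $n\in I_q$, can be computed in $\CO(d^4\log^2d)$ expected operations.
\end{prop}
\begin{proof}
There are $\CO(d^2)$ OPs with degree in $I_q$. We spend $\CO(d^4\log^2d)$ expected operations on work common to all of them, and $\CO(d^2\log^2d)$ on each.

\emph{Step 1: a tree of generators.} Let $s_*$ be the power of two with $d/(2m)<s_*\le d/m$. Cover $I_q$ by $\CO(1)$ disjoint intervals of length $s_*$, and split each into a binary tree of intervals. To a leaf $\{n\}$ attach the row $\YY_n$ if $n\in I_q$, and $0$ otherwise. At a node of length $s\ge2$, let $\bF$ be the concatenation of the rows of its two children. Apply Proposition~\ref{prop:compress}, attach $\bG$ to the node, and store $\rho$ and $\Theta$. The expected cost is
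\[
\sum_s(s_*/s)\,\CO(sd^3\log s)=\CO(d^4\log^2d).
\]
The row at a root has at most $r_{s_*}\le10m$ entries $G_t$, all in $\CV_{I_q}$.

\emph{Step 2: from a leaf to its root.} Let $Y$ be an entry of $\YY_n$, $n\in I_q$. Composing the identities (\ref{eq:compress}) along the path from $\{n\}$ to its root gives
\begin{equation}\label{eq:root}
\hat\rho\,Y=\sum_t\theta_tG_t .
\end{equation}
Here $\hat\rho$ is the product of the $\rho$'s on the path. The vector $(\theta_t)$ is obtained from a unit vector by applying, at each node, the columns of $\Theta$ that belong to the child on the path. After the node of length $s$, all polynomials lie in $\Lambda_{2s}$. The multiplication at that node can therefore be done by the FFT on a $2s\times2s$ grid, in $\CO((d/s)^2s^2\log s)$ operations. Summing over $s$ gives $\CO(d^2\log^2d)$.

Distinct monomials of $\Lambda_s$ have distinct orders, because their exponents of $x$ are less than $d/m$. So the leading form of each $\rho$ is a multiple of a monomial. By Proposition~\ref{prop:regular}, $\hat\rho$ is not a zero divisor in $\Pi$.

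\emph{Step 3: a univariate denominator.} Rewrite $\hat\rho$ and the $\theta_t$ in the basis $1,y,\ldots,y^{m-1}$ of $\Pi$ over $\RR[x]$. This requires $\CO(1)$ sums $\sum_lb_l(x)\phi^l$, each with $\CO(d)$ terms and $\deg b_l=\CO(d)$. Splitting each sum into halves recursively evaluates it in $\CO(d^2\log^2d)$ operations.

Multiplication by $\hat\rho$ is now an $m\times m$ matrix over $\RR[x]$ of degree $\CO(d^2)$. Its determinant $\nu(x)$ is nonzero by Step~2. The first column of its adjugate represents a $\tilde\rho\in\Pi$ with $\tilde\rho\hat\rho=\nu$. Multiplying (\ref{eq:root}) by $\tilde\rho$, we obtain with $\CO(1)$ polynomial products
\begin{equation}\label{eq:nu}
\nu(x)\,Y=\sum_t\sum_{j<m}e_{t,j}(x)\,y^jG_t,\qquad\deg\nu,\ \deg e_{t,j}=\CO(d^2).
\end{equation}

\emph{Step 4: division.} Proposition~\ref{prop:pass}(b) and $\CY$ give the $P$-coordinates of the $\CO(1)$ polynomials $y^jG_t$, $j<m$, at a common cost of $\CO(d^4)$. These polynomials and $Y$ involve only blocks $\PP_k$ with $|k-k_q|\le2d^2$. For $q\ge3$, (\ref{eq:T}) with $\bW=\bW_q$ therefore gives
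\begin{equation}\label{eq:gz}
y^jG_t=\bW\mathbf g_{t,j}(x),\qquad Y=\bW\mathbf z(x),
\end{equation}
with polynomial vectors of degree at most $2d^2$. The $\mathbf g_{t,j}$ are computed at a common cost of $\CO(d^4)$, while $\mathbf z$ is still unknown. By (\ref{eq:nu}), the vector
\[
\mathbf u=\nu\mathbf z-\sum_{t,j}e_{t,j}\mathbf g_{t,j}
\]
satisfies $\bW\mathbf u=0$. Its degree is at most $\lambda d^2$, for an integer $\lambda$ that depends only on $m$.

We claim that $\mathbf u=0$ if $q\ge\lambda+3$. Otherwise let $\ell=\deg\mathbf u$, so that $k_q-1-\ell\ge d$. Split the leading coefficient of $\mathbf u$ into halves $u'$ and $u''$, according to the two blocks of $\bW_q$. By (\ref{eq:Prec}), the coordinates of $\bW\mathbf u$ in the blocks $k_q-1-\ell$ and $k_q+\ell$ are
\[
\beta_{k_q-1-\ell}^\top\cdots\beta_{k_q-2}^\top\,u'\qquad\text{and}\qquad\beta_{k_q+\ell-1}\cdots\beta_{k_q}\,u''.
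\]
All the factors are invertible, so $u'=u''=0$, a contradiction.

If $q<\lambda+3$, we take $\bW=\bW_0$ in (\ref{eq:gz}) instead. The degrees are still $\CO(d^2)$, and $\mathbf u=0$ because $\bW_0$ is a basis of $\Pi$ over $\RR[x]$. In both cases $\mathbf z=\nu^{-1}\sum e_{t,j}\mathbf g_{t,j}$ is found by exact division in $\CO(d^2\log d)$ operations.

\emph{Step 5: the $P$-coordinates.} This step is the transform of Driscoll, Healy and Rockmore~\cite{DHR}, with matrix coefficients. The matrices $\la x^i\bW,\bW\ra$, $i=\CO(d^2)$, are obtained by repeated use of (\ref{eq:Prec}) at a common cost of $\CO(d^4)$. One convolution with $\mathbf z$ then gives $\la x^i\bW,Y\ra$ for $i=\CO(d^2)$. The coordinates $\la\PP_k,Y\ra$ with $k<d$ occur only for $q=0$, and follow directly from (\ref{eq:T}) in $\CO(d^2)$ operations.

For $k\ge d$ put $\mathbf B_k=(\PP_k\,|\,\PP_{k+1})$. For a power of two $L$, let problem $(k,L)$ be to find $\la\PP_l,Y\ra$ for $k\le l<k+L$, given $\la x^i\mathbf B_k,Y\ra$ for $i<L$. It is trivial for $L=1$. For $L\ge2$, (\ref{eq:Prec}) gives $\mathbf B_{k+L/2}=\mathbf B_kV(x)$, where $V$ is a product of $L/2$ matrices of degree one. So one convolution yields the data of problem $(k+L/2,L/2)$, and those of problem $(k,L/2)$ are already at hand. The matrices $V$ come from a product tree, and the recursion costs $\CO(L\log^2L)$ in total.

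The indices $k\ge d$ in (\ref{eq:range}) are covered by one such problem with $L=\CO(d^2)$. Its data follow from the $\la x^i\bW,Y\ra$ by (\ref{eq:T}) and one more convolution. This gives all $P$-coordinates of $Y$ in $\CO(d^2\log^2d)$ operations.
\end{proof}

\subsection{Computational complexity}

\begin{thm}\label{thm:main}
Fix $m\ge1$ and let $N\ge d=\deg\phi>m$. Let $w$ be a Jacobi, Laguerre or Hermite weight, with $\phi>0$ on its open interval if $m$ is even. If $m>2$, assume that (\ref{eq:ip}) is positive definite on $\Pi$. Given $\phi$, the parameters of $w$ and the moments (\ref{eq:input}), the following hold in exact arithmetic, with constants depending only on $m$.
\begin{enumerate}
\item[(i)] The blocks $A_{n,x}$, $A_{n,y}$, $B_{n,x}$, $B_{n,y}$, $0\le n\le N$, can be computed deterministically in $\CO(Nd^3)$ operations.
\item[(ii)] The blocks $\CC_0,\ldots,\CC_N$ can be computed in $\CO(Nd^3\log^2d)$ expected operations by a randomised algorithm whose output is always correct. They can also be computed deterministically in $\CO(Nd^{3.26})$ operations.
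\item[(iii)] For the curves and weights of Proposition~\ref{prop:lower}, any algorithm that lists the nonzero entries of $\CC_0,\ldots,\CC_N$ takes $\Omega(Nd^3)$ steps.
\end{enumerate}
\end{thm}
\begin{proof}
Since $N\ge d$, the degrees up to $N+\CO(d)$ are covered by $\CO(N/d)$ intervals $I_q$. Proposition~\ref{prop:jac} gives (i). Together with Proposition~\ref{prop:mult}, it also supplies the hypotheses of Proposition~\ref{prop:conn} for all $q$ with $N_q\le N$, in $\CO(Nd^3)$ operations. Summing the cost of Proposition~\ref{prop:conn} over these $q$ gives the first bound in (ii). Part (iii) follows from Proposition~\ref{prop:lower}.

For the deterministic bound in (ii), write (\ref{eq:Yrec}) as
\[
\CC_{n+1}B_{n,x}=\CX\CC_n-\CC_nA_{n,x}-\CC_{n-1}B_{n-1,x}^\top .
\]
By (\ref{eq:Qrec}), $\pi_{n+1}(x\CV_n)$ is spanned by all entries of $\YY_{n+1}$ except the last. So the last row of $B_{n,x}$ is zero and the other rows are independent. All columns of $\CC_{n+1}$ but the last therefore cost $\CO(d^3)$ operations plus $\CO(1)$ products of a $d^2\times d$ matrix by a $d\times d$ matrix. Such a product takes $\CO(d^{3.26})$ operations~\cite{LeGall}. The last diagonal position of $B_{n,y}$, that is, its bottom right entry, is nonzero by (\ref{eq:Qrec}). Hence the last column of the recurrence for $y$ gives the remaining column of $\CC_{n+1}$ in $\CO(d^3)$ operations.
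\end{proof}

Fast matrix multiplication is used only for the bound $\CO(Nd^{3.26})$.

\begin{rem}
The cost is also linear in $N$ for the finitely many degrees $1\le d\le m$, under the same assumptions on the form and the input. Then $\Pi_n$ is spanned by the $x^iy^j$ with $j<m$ and $i+j\le n$, and the order of such a monomial lies between $m(i+j)-m^2$ and $m(i+j)$. As in Proposition~\ref{prop:band}, an element of $\CV_n$ has $\CO(1)$ $P$-coordinates. Proposition~\ref{prop:mult} gives the required parts of $\CX$ and $\CY$ in $\CO(N)$ operations. Orthonormalising $x\CV_n+y\CV_n$ against $\CV_{n-1}\oplus\CV_n$ then costs $\CO(1)$ per degree.
\end{rem}

\section{Conclusion}

Under the assumptions of Theorem~\ref{thm:main}, the OPs on $y^m=\phi$ can be constructed at a cost linear in $N$ for every fixed $m$. In the worst case, the expected cost of the connection matrix is within a factor $\CO(\log^2d)$ of the number of its nonzero entries.

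Three questions remain. The Jacobi matrices have only $\CO(Nd^2)$ entries, and we do not claim that part (i) is optimal. We do not know whether the random choice in Proposition~\ref{prop:compress} can be avoided at the same cost. Finally, our algorithms pass through moments and exact rank decisions, and we have not tested them in floating point arithmetic. It is open whether the $\CO(Nd^5)$ cost of the Lanczos algorithm with reorthogonalisation~\cite{FOX} can be brought near $\CO(Nd^3)$ by a stable method.

\appendix
\section{Block Hankel systems}

We use one result from computer algebra. Let $\mathcal F\in\RR[z]^{p\times p'}$ with $p\le p'$, and let $\mathbf s\in\mathbb Z^{p'}$. The $\mathbf s$-degree of $\mathbf v\in\RR[z]^{p'}$ is $\max_i(\deg v_i+s_i)$. By~\cite[Thm.~1.2]{JNV}, which builds on algorithms of Beckermann and Labahn and of Giorgi, Jeannerod and Villard, an $\mathbf s$-reduced basis of the module
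\[
\{\mathbf v:\mathcal F\mathbf v\equiv0\bmod z^L\}
\]
can be computed deterministically in $\CO\big(\sum_{0\le i\le\log_2L}2^i\,\mathsf{MM}(p',2^{-i}L)\big)$ operations. Here $\mathsf{MM}(p',t)$ is the cost of multiplying two $p'\times p'$ polynomial matrices of degree $t$. A reduced basis has the predictable degree property: the elements of $\mathbf s$-degree at most $e$ are spanned over $\RR$ by the products $z^t\mathbf v$ of $\mathbf s$-degree at most $e$, with $\mathbf v$ in the basis.

\begin{prop}\label{prop:hankel}
Let $2\le s\le d$. Let $\mathcal M=(M_{i+j})_{0\le i,j<s}$ be a block Hankel matrix, possibly rectangular and of any rank, whose blocks have dimensions $\CO(d)$. Let $\mathcal B=(b_i)_{0\le i<s}$ be a block column with $\CO(d)$ columns. In $\CO(sd^3\log s)$ operations one can find a nonzero vector in $\ker\mathcal M$ if there is one, and solve $\mathcal MX=\mathcal B$ or show that it has no solution.
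\end{prop}
\begin{proof}
Put $M(z)=\sum_kM_kz^k$ and $b(z)=\sum_ib_iz^i$. For a block vector $(u_j)_{j<s}$ put $u(z)=\sum_ju_jz^{s-1-j}$. For $0\le i<s$, the coefficient of $z^{s-1+i}$ in $M(z)u(z)$ is $\sum_jM_{i+j}u_j$. Hence, for a constant vector $c$, we have $\mathcal M(u_j)=\mathcal Bc$ exactly when
\[
M(z)u(z)-v(z)-z^{s-1}b(z)c\equiv0\bmod z^{2s-1}
\]
for some $v$ of degree at most $s-2$. The admissible triples $(u,v,c)$ are precisely the polynomial solutions of $\mathbf s$-degree at most $s-1$, where $\mathbf s$ equals $0$, $1$ and $s-1$ on the three groups of unknowns.

Evaluation and interpolation give $\mathsf{MM}(\CO(d),t)=\CO(td^3)$ for $1\le t\le2d$. So a reduced basis costs $\CO(sd^3\log s)$. In the spanning set of the admissible triples, the vectors $z^t\mathbf v$ with $t>0$ have $c=0$, since $c$ is constant. The attainable $c$ are therefore spanned by the $c$-parts of the $\CO(d)$ basis vectors of $\mathbf s$-degree at most $s-1$. Gaussian elimination decides whether every unit vector is attainable. If so, the same combinations of the $u$-parts give $X$, in $\CO(sd^3)$ operations.

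For the kernel, omit $b$ and $c$. If $\ker\mathcal M\ne0$, then some basis vector has $\mathbf s$-degree at most $s-1$. Its $u$-part is nonzero, because $u=0$ would force $v=0$.
\end{proof}

\end{document}
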